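# Blind Great Circles in Spherical Deconvolution

Claude

*Autonomous unpublished manuscript*

This paper studies density estimation on the 2-sphere when each observation has been moved by a random rotation of known law. The error density is analytic apart from a power singularity at the identity, as the rotational Laplace density is, but it need not be isotropic. The singularity defines a complex function on the sphere, called the symbol. We assume that its zeros are nondegenerate and that the inverse Fourier matrices of the error grow at most exponentially, and we show that both conditions are generic. If the symbol has no zero, the classical polynomial rate holds. If it has one, the minimax rate depends on the location. Over a Sobolev ball of order $s>1$, the pointwise rate is $(\log n)^{3/4-s}$ on finitely many great circles. At every other point it is polynomial, with an exponent comparable to the squared distance to those circles. We also obtain the optimal rate in every $L^p$ and, under a further spectral condition, the exact exponent near the circles. Such errors occur with densities arbitrarily close, in ratio, to the rotational Laplace density.

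*AMS subject classifications:* 62G07; 62H11; 47B35.

*Key words and phrases:* Berezin–Toeplitz operators; density estimation; Gaussian beams; minimax; pseudospectrum; rotational errors; spherical harmonics.

## 1. INTRODUCTION

In deconvolution one expects the smoothness of the error to decide how well the underlying density can be recovered. Ordinary smooth errors give polynomial rates and super-smooth errors give logarithmic ones; see Fan (1991). Zeros of the characteristic function can alter the exponent; see Johnstone and Raimondo (2004) and Hall and Meister (2007). In Euclidean space, however, translation invariance ensures that the minimax risk over a Sobolev ball is the same at every point.

On the sphere $S^2$ one observes $Z=\varepsilon X$, where $\varepsilon$ is a random element of $SO(3)$; see Healy *et al.* (1998). The Fourier transform of the error is now a sequence of matrices $A_l$. Kim and Koo (2002) carried Fan's classification over by imposing matching bounds on $\|A_l\|$ and $\|A_l^{-1}\|$. Later work treats sharp constants (Kim *et al.*, 2004), $L^p$ loss (Kerkyacharian *et al.*, 2011), noisy operators (Delattre *et al.*, 2012) and testing (Lacour and Pham Ngoc, 2014) under conditions of the same kind. The standard examples are invariant under conjugation, so that each $A_l$ is a multiple of the identity. One would like to know whether the classification survives when the matrices are not scalar.

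It will be shown that it does not, and that the rate need not even be the same at different points. We consider errors that are analytic apart from a power singularity at the identity. Under two generic conditions there are two possibilities. Either the error is smooth in the sense of Kim and Koo, or there is a finite nonempty family of *blind great circles*, computable from the singularity. In the second case the minimax risk at a point $x$ satisfies

$$
c\,(\log n)^{3/4-s}\,n^{-Cd(x)^2}\leqslant \mathcal R_n(x)\leqslant C\,(\log n)^{3/4-s}\,n^{-cd(x)^2},
$$

uniformly in $x$, where $d(x)$ measures the distance to these circles. Thus a single problem has a logarithmic rate on a set of measure zero and polynomial rates everywhere else. This happens although the error is independent of $X$, and although all but a bounded number of the singular values of $A_l$ decay polynomially.

The cause is that $A_l$ is not a normal matrix. The link between the sign of a Poisson bracket and approximate null vectors goes back to Hörmander (1960). Borthwick and Uribe (2003) established it for Berezin–Toeplitz operators, with residuals smaller than any power of the dimension. Exponentially small residuals were obtained by Trefethen and Chapman (2004) for twisted Toeplitz matrices and by Dencker *et al.* (2004) for analytic pseudodifferential operators. We use this mechanism. The statistical problem requires, in addition, a description of all approximate null vectors and two-sided estimates of their values on the sample sphere. We prove these directly. The lower estimate uses Cramér's device of exponential tilting, here by complex rotations.

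The paper is arranged as follows.

Section 2 collects the Fourier tools. Section 3 defines the errors and their symbols and states the main results.

Section 4 shows that the hypotheses are generic, and that any great circle can be made blind by an arbitrarily small relative change of the rotational Laplace density.

Section 5 treats an explicit family in which a blind circle appears as a parameter crosses a threshold, and for which the exact local exponents can be computed.

The main results are proved in Section 6.

## 2. SOME PRELIMINARIES

Background on spherical harmonics can be found in Talman (1968). Let $\mathcal E_l$ be the space of complex spherical harmonics of degree $l$. We write $\|\cdot\|$ for the $L^2(S^2)$ norm and for the operator norm. By the addition formula,

$$
\|f\|_\infty\leqslant \{(2l+1)/4\pi\}^{1/2}\|f\|,\qquad f\in\mathcal E_l. \tag{2.1}
$$

Let $R(v)$ be the rotation through the angle $|v|$ about $v\in\mathbb R^3$, and let $U(g)f=f\circ g^{-1}$. Then $U(R(v))=e^{-iv\cdot J}$, where $J=(J_1,J_2,J_3)=-i\,x\times\nabla$. Since $\mathcal E_l$ consists of polynomials, these formulas extend to the complex rotation group $SO(3,\mathbb C)$.

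Given $\omega\in S^2$, choose positively oriented coordinates with north pole $\omega$. Put $N=l-\omega\cdot J$ and $J_\pm=J_1\pm iJ_2$. There is an orthonormal basis $\varphi_0,\dots,\varphi_{2l}$ of $\mathcal E_l$, which we call the *basis at $\omega$*, such that

$$
N\varphi_k=k\varphi_k,\quad J_+\varphi_k=\sqrt{k(2l+1-k)}\,\varphi_{k-1},\quad J_-\varphi_k=\sqrt{(k+1)(2l-k)}\,\varphi_{k+1}. \tag{2.2}
$$

Write $\psi_\omega=\varphi_0$. This is a multiple of $(x_1+ix_2)^l$, and its modulus on the great circle $\omega^\perp$ is of exact order $l^{1/4}$. For $\xi\in S^2$ and $y=|\xi-\omega|^2/4$,

$$
|\langle\psi_\xi,\varphi_k\rangle|^2=\binom{2l}{k}y^k(1-y)^{2l-k}. \tag{2.3}
$$

Following Berezin (1975), associate with a bounded function $b$ on $S^2$ the operator

$$
T(b)f=\frac{2l+1}{4\pi}\int_{S^2}b(\xi)\langle f,\psi_\xi\rangle\psi_\xi\,d\xi .
$$

If $b$ depends on $y$ only, (2.3) gives

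$$
T(b)\varphi_k=E\{b(y_k)\}\varphi_k,\qquad y_k\sim{\rm Beta}(k+1,2l+1-k). \tag{2.4}
$$

In particular $T(1)$ is the identity and $T(\xi_i)=J_i/(l+1)$. We also have

$$
\|T(b)\|\leqslant\|b\|_\infty,\qquad \|T(b)T(b')-T(bb')\|\leqslant Cl^{-1}{\rm Lip}(b)\,{\rm Lip}(b'). \tag{2.5}
$$

Indeed, $Wf(\xi)=\langle f,\psi_\xi\rangle$ is an isometry into $L^2((2l+1)d\xi/4\pi)$, and $T(b)=W^*bW$. The projection $\Pi=WW^*$ has a kernel of modulus $(1-y)^l$, so Schur's test gives $\|\Pi b-b\Pi\|\leqslant Cl^{-1/2}{\rm Lip}(b)$. It remains to note that $T(bb')-T(b)T(b')=W^*b(1-\Pi)b'W$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $l$ or $x$. We write $a_n\asymp b_n$ if $c\leqslant a_n/b_n\leqslant C$ for large $n$.

## 3. DECONVOLUTION DENSITY ESTIMATION

Let $Z_1,\dots,Z_n$ be independent copies of $Z=\varepsilon X$. Here $X$ has an unknown density $f_X$ on $S^2$. The rotation $\varepsilon$ is independent of $X$ and has a known density $f_\varepsilon$ with respect to the probability Haar measure $dg$. If $f_l$ is the component of $f_X$ in $\mathcal E_l$, then the corresponding component of the density $f_Z$ is $A_lf_l$, where

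$$
A_l=\int_{SO(3)}f_\varepsilon(g)\,U(g)|_{\mathcal E_l}\,dg .
$$

The operator $A_l$ commutes with complex conjugation.

### 3.1. *Conical Errors and Their Symbols*

We say that $f_\varepsilon$ is *conical of order $\beta>0$* if it is real analytic away from the identity and

$$
f_\varepsilon(R(ru))=r^{\beta-3}F(r,u)+G(ru),\qquad 0<r\leqslant r_0,\quad u\in S^2, \tag{3.1}
$$

where $F$ is real analytic on $[0,r_0]\times S^2$ and $G$ is real analytic on the closed ball of radius $r_0$. Its *symbol* is the Euclidean Fourier transform of the leading singularity,

$$
a(\xi)=\lim_{\rho\to\infty}\frac1{8\pi^2}\int_{\mathbb R^3}|v|^{\beta-3}F(0,v/|v|)\,\chi(|v|/\rho)\,e^{-iv\cdot\xi}\,dv,\qquad \xi\in S^2. \tag{3.2}
$$

Here $\chi$ is smooth, compactly supported and equal to 1 near 0. We will see in Section 6.1 that $a$ is real analytic.

We call the error *regular* if the Jacobian ${\rm Jac}\,a$ of $a:S^2\to\mathbb C=\mathbb R^2$ is nonzero at every zero of $a$. The sphere carries its outward orientation. A zero is *positive* if the Jacobian there is positive.

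A map from $S^2$ to the plane has degree zero. Hence exactly half of the finitely many zeros of a regular symbol are positive. Denote them by $\omega_1,\dots,\omega_q$. Since $a(-\xi)=\overline{a(\xi)}$, they occur in antipodal pairs. The great circles $\omega_j^\perp$ are the *blind circles*, and

$$
d(x)=\min_{j\leqslant q}|x\cdot\omega_j|
$$

is the sine of the distance from $x$ to their union.

**PROPOSITION 3.1.** *Suppose $f_\varepsilon$ is regular and conical of order $\beta$. Then $\|A_l\|\asymp l^{-\beta}$. If $a$ has no zero, then $\|A_l^{-1}\|\asymp l^\beta$. Otherwise, for large $l$, the $q$ smallest singular values of $A_l$ are at most $e^{-cl}$ and the others are at least $cl^{-\beta-1/2}$.*

For upper bounds on the risk we will assume that every $A_l$ is invertible and that

$$
\|A_l^{-1}\|\leqslant C^l,\qquad l\geqslant1. \tag{3.3}
$$

Section 4 shows that regularity and (3.3) are generic. If $\varepsilon$ and $\varepsilon^{-1}$ have the same law, then $a$ is real, and the error is regular only when $a$ has no zero. Blind circles therefore require some skewness. Symmetric errors whose symbol vanishes are not treated here.

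### 3.2. *Optimal Estimation*

Fix $s>1$ and $M>0$. Let $\mathcal F$ be the class of densities with $\sum_l(1+l(l+1))^s\|f_l\|^2\leqslant(1+M)^2$. Define

$$
\mathcal R_n(x)=\inf_{f^n}\sup_{f_X\in\mathcal F}E|f^n(x)-f_X(x)|,\qquad
\mathcal R_{n,p}=\inf_{f^n}\sup_{f_X\in\mathcal F}E\|f^n-f_X\|_p,
$$

where the infima are over all estimators. If $a$ has no zero and all $A_l$ are invertible, Proposition 3.1 and Theorem 3.1 of Kim and Koo (2002) give the $L^2$ rate $n^{-s/(2s+2\beta+2)}$. Our concern is the other case.

The estimator is a singular value cut-off. Let $A_{l,\tau}^+$ be the pseudo-inverse of $A_l$ after its singular values below $\tau$ have been set to zero. Put

$$
f^n_\tau=\sum_{l=0}^mA_{l,\tau}^+\Big(\frac1n\sum_{i=1}^n\sum_{k=0}^{2l}\overline{\varphi_k(Z_i)}\,\varphi_k\Big),\qquad m=\lfloor n^{1/(8\beta+16)}\rfloor. \tag{3.4}
$$

This does not involve $s$, $M$ or the positions of the circles.

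**THEOREM 3.2.** *Suppose $f_\varepsilon$ is regular and conical, its symbol has a zero, and (3.3) holds. Then, for all $n\geqslant n_0$ and all $x\in S^2$,*

$$
c\,(\log n)^{3/4-s}\,n^{-Cd(x)^2}\leqslant \mathcal R_n(x)\leqslant C\,(\log n)^{3/4-s}\,n^{-cd(x)^2}.
$$

*In particular, $f_X(x)$ can be estimated at a polynomial rate if and only if $x$ lies on no blind circle.*

**THEOREM 3.3.** *Under the same assumptions,*

$$
\mathcal R_{n,p}\asymp
\begin{cases}
(\log n)^{-s+\frac12(\frac12-\frac1p)},&1\leqslant p\leqslant2,\\[2pt]
(\log n)^{-s+\frac32(\frac12-\frac1p)},&2\leqslant p\leqslant\infty.
\end{cases}
$$

The single estimator (3.4) with $\tau=n^{-1/4}$ attains the upper bounds of both theorems. The lower bounds do not use (3.3). If one assumes only that every $A_l$ is invertible, the upper bounds hold with $n$ replaced by $e^{L_n}$, where

$$
L_n=\max\{L:\ \|A_l^{-1}\|\leqslant n^{1/4}\text{ for all }l\leqslant L\}. \tag{3.5}
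$$

We next identify the exponent. For small real $t$, let $\omega_j(t,x)$ be the zero near $\omega_j$ of the function $\xi\mapsto a(R(-itx)\xi)$ on the real sphere. Section 6.2 shows that there is $d_1>0$ such that, when $|x\cdot\omega_j|\leqslant d_1$, the equation $x\cdot\omega_j(t,x)=0$ has a unique small root $t_j(x)$. It also shows that

$$
I_j(x):=-\int_0^{t_j(x)}x\cdot\omega_j(t,x)\,dt
=\frac{{\rm Jac}\,a(\omega_j)}{2\,|da_{\omega_j}(x\times\omega_j)|^2}\,(x\cdot\omega_j)^2+O(|x\cdot\omega_j|^3). \tag{3.6}
$$

Let $I(x)$ be the least of those $I_j(x)$ that are defined.

**THEOREM 3.4.** *In addition to the assumptions of Theorem 3.2, suppose that each of the $q$ smallest singular values of $A_l$ equals $e^{-Sl+o(l)}$, with the same $S>0$. Then there is $d_0>0$, depending on $f_\varepsilon$ and $s$, such that*

$$
\mathcal R_n(x)=n^{-I(x)/(2S)+o(1)}
$$

*for every $x$ with $d(x)\leqslant d_0$.*

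In this case the minimax exponents at different points fill an interval. The extra hypothesis is verified for an explicit family in Section 5.

## 4. EXAMPLES OF CONICAL DISTRIBUTIONS

Call a conical density $f$ of order $\beta$ *strictly positive* if $f(R(ru))\geqslant c(1+r^{\beta-3})$ for $0<r\leqslant\pi$. In this section $f$ is such a density and $a$ is its symbol.

### 4.1. *Regularity Is Generic*

Fix an even integer $k>\beta$. For real spherical harmonics $Y$ and $Y'$ of degrees $k$ and $k+1$, consider

$$
f(R(ru))+\{2\sin(r/2)\}^{\beta-3}\{Y(u)+\cos(r/2)Y'(u)\}. \tag{4.1}
$$

The added term is unchanged by $(r,u)\mapsto(2\pi-r,-u)$, so it is analytic on $SO(3)$ away from the identity. Its integral is zero. Thus (4.1) is a strictly positive conical density when $\|Y\|_\infty$ and $\|Y'\|_\infty$ are small. Its symbol is $a+\gamma_kY+\gamma_{k+1}Y'$, where

$$
\gamma_k=(-i)^k\,\frac{2^{\beta-3}\,\Gamma((k+\beta)/2)}{\sqrt\pi\,\Gamma((k+3-\beta)/2)}. \tag{4.2}
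$$

This is the Fourier transform formula of Stein and Weiss (1971, Chapter IV, Theorem 4.1), continued analytically in $\beta$.

Now $\gamma_k$ is real, $\gamma_{k+1}$ is imaginary, and neither vanishes. At each point, therefore, the value of the symbol is a surjective affine function of $(Y,Y')$. By parametric transversality, (4.1) is regular for almost every small $(Y,Y')$. Regularity and the number of zeros are also stable under $C^1$-small changes of the symbol.

### 4.2. *The Inverse Bound Is Generic*

Replace $A_l$ by $A_l+\eta e^{-l}\Xi_l$ for $l\geqslant1$, where the entries of $\Xi_l$ in a real orthonormal basis are independent and uniform on $[-1,1]$. This adds to $f$ a real analytic function with integral zero and supremum $O(\eta)$. For small $\eta>0$ we obtain a conical density with the same symbol.

This density satisfies (3.3) almost surely. To see this, put $\nu=2l+1$. If the least singular value is at most $\sigma$, then some row lies within $\sqrt\nu\,\sigma$ of the span of the others. A unit normal to that span has a coordinate of modulus at least $\nu^{-1/2}$. Conditioning on all entries but the corresponding one, and summing over rows, bounds the probability by $\nu^2\sigma e^l/\eta$. So all the matrices are invertible almost surely, and the Borel–Cantelli lemma with $\sigma=e^{-2l}$ gives (3.3).

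Nearly as much can be achieved with one parameter. Let $f_0$ be a conical density of order $\beta$ whose Fourier matrices are nonzero scalars $\mu_l$, with $|\mu_l|\asymp l^{-\beta}$. By Cartan's lemma (Levin, 1996), a monic polynomial of degree $\nu$ has modulus at least $\rho^\nu$ on the real line outside a set of length $4e\rho$. Apply this to $\det(A_l/\mu_l+z)$ with $\rho=l^{-2}$, and use $\|H^{-1}\|\leqslant\|H\|^{\nu-1}/|\det H|$. For almost every $z>0$, the mixture $(f+zf_0)/(1+z)$ then has invertible Fourier matrices whose inverses are bounded by $e^{Cl\log(l+1)}$. For these mixtures $L_n\geqslant c\log n/\log\log n$.

### 4.3. *Perturbations of the Rotational Laplace Distribution*

The rotational Laplace distribution has $A_l=(1+\sigma^2l(l+1))^{-1}$. Summing its Fourier series gives the density

$$
\frac{\pi\cos\{b(\pi-r)\}}{\sigma^2\cos(\pi b)\sin(r/2)},\qquad b^2=\tfrac14-\sigma^{-2}.
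$$

It is strictly positive and conical of order 2, with constant symbol. Its $L^2$ rate is $n^{-s/(2s+6)}$. The following result shows that this rate is unstable.

**COROLLARY 4.1.** *Let $f$ be strictly positive and conical of order $\beta>3/2$. For every great circle and every $\eta>0$, there is a conical density $f_\varepsilon$ of order $\beta$, with $|f_\varepsilon/f-1|\leqslant\eta$, that satisfies the assumptions of Theorems 3.2 and 3.3 and for which that circle is blind.*

*Proof.* Let $\omega$ be a pole of the circle and let $P_k$ be the Legendre polynomial. For $b\in\mathbb R$ and $v\perp\omega$, the harmonic

$$
bP_k(u\cdot\omega)+(v\cdot u)P_k'(u\cdot\omega)/P_k'(1)
$$

has value $b$ and gradient $v$ at $\omega$, and its supremum is at most $|b|+|v|$. Hence we can make $\omega$ a positive zero of the symbol of (4.1) with $\|Y\|_\infty+\|Y'\|_\infty\leqslant C/|\gamma_k|$. By (4.2), $|\gamma_k|\asymp k^{\beta-3/2}\to\infty$.

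Take $k$ large. Section 4.1 then gives regularity after an arbitrarily small further change, which moves the positive zero arbitrarily little. Conjugating the density by a small rotation returns the zero to $\omega$. By (3.1) and strict positivity, this changes the density by a factor uniformly close to 1. Finally apply Section 4.2. ∎

## 5. A FAMILY WITH EXPLICIT EXPONENTS

Let $\beta>3$ be a non-integer, let $\lambda>0$, and put $\kappa=l+1/2$. Define $A_0=1$ and, for $l\geqslant 1$,

$$
A_l=\eta\kappa^{-\beta}H_l,\qquad H_l=1+\frac{i\lambda J_2}{\kappa}+\frac{\lambda(J_1J_3+J_3J_1)}{2\kappa^2}. \tag{5.1}
$$

These operators are real, and $\sum_{l\geqslant1}(2l+1)^2\|A_l\|<1$ for small $\eta>0$. For such $\eta$, Fourier inversion defines a positive density $f_\varepsilon$.

This density is conical of order $\beta$. For non-integer $\gamma>3$, the class function with Fourier transform $\kappa^{-\gamma}$ is

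$$
K_\gamma=\frac{2}{\sin(r/2)}\sum_{l\geqslant0}\kappa^{1-\gamma}\sin\kappa r .
$$

By Erdélyi *et al.* (1953, formula 1.11(8)), the sum equals a multiple of $r^{\gamma-2}$ plus an odd power series, for $0<r<2\pi$. So $K_\gamma$ is analytic away from the identity and has the form (3.1) with order $\gamma$. An invariant vector field preserves this form and lowers the order by one. Up to an additive constant, $f_\varepsilon$ is a linear combination of $K_\beta$, a first derivative of $K_{\beta+1}$ and second derivatives of $K_{\beta+2}$, which proves the claim.

By (2.5) and Lemma 6.1 below, the symbol is

$$
a(\xi)=\eta(1+\lambda\xi_1\xi_3+i\lambda\xi_2).
$$

It has no zero when $\lambda<2$. When $\lambda>2$, put $\theta=\frac12\arcsin(2/\lambda)$. The zeros are then $\pm(-\sin\theta,0,\cos\theta)$, with Jacobian $\eta^2\lambda^2\cos2\theta>0$, and $\pm(-\cos\theta,0,\sin\theta)$, with the opposite Jacobian. Thus $q=2$ and there is one blind circle.

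Index the eigenvectors of $J_3$ by their eigenvalues $k=-l,\dots,l$. By (2.2), $H_l$ is tridiagonal with unit diagonal. Its entries $(k+1,k)$ and $(k,k+1)$ are $b(z_k)$ and $-b(-z_k)$, where

$$
z_k=(k+\tfrac12)/\kappa,\qquad b(z)=\tfrac\lambda2(1+z)\sqrt{1-z^2}.
$$

The leading principal minors satisfy $D_{k+1}=D_k+b(z_k)b(-z_k)D_{k-1}$. Hence $\det H_l\geqslant1$. Since $\|H_l\|\leqslant C$, condition (3.3) holds.

The ratios $D_k/D_{k-1}$ are generated by the maps $\rho\mapsto1+b(z)b(-z)/\rho$. These are uniform contractions of $[1,\infty)$ in the variable $\log\rho$, with fixed points

$$
\rho(z)=\tfrac12\Big\{1+\sqrt{1+\lambda^2(1-z^2)^2}\Big\}.
$$

The initial ratio is $1=\rho(-1)$, so $D_k/D_{k-1}=\rho(z_k)+O(1/l)$. The trailing minors $D'_k$ behave in the same way. For $j\geqslant k$, the cofactor formula therefore gives, uniformly in $j$ and $k$,

$$
|(H_l^{-1})_{jk}|=\frac{D_{k-1}D'_{j+1}}{\det H_l}\prod_{i=k}^{j-1}b(z_i)
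=\exp\Big\{l\int_{k/l}^{j/l}\log\frac{b(z)}{\rho(z)}\,dz+o(l)\Big\}.
$$

The entry $(-j,-k)$ has the same modulus.

Let $\lambda>2$. We have $b(z)>\rho(z)$ exactly when $b(z)-b(-z)>1$, that is, when $\sin\theta<z<\cos\theta$. All entries of $H_l^{-1}$ are thus at most $e^{Sl+o(l)}$, where

$$
S=\int_{\sin\theta}^{\cos\theta}\log\frac{\lambda(1+z)\sqrt{1-z^2}}{1+\sqrt{1+\lambda^2(1-z^2)^2}}\,dz. \tag{5.2}
$$

Consider the $2\times2$ submatrix with rows $\pm\lfloor l\cos\theta\rfloor$ and columns $\pm\lfloor l\sin\theta\rfloor$. Its diagonal entries have modulus $e^{Sl+o(l)}$, and its other entries are exponentially smaller. So the two smallest singular values of $A_l$ are both $e^{-Sl+o(l)}$. This gives the following result.

**COROLLARY 5.1.** *For the error (5.1) with $\lambda<2$, the optimal $L^2$ rate is $n^{-s/(2s+2\beta+2)}$. With $\lambda>2$ it is $(\log n)^{-s}$, the only blind circle is $\{x_1\sin\theta=x_3\cos\theta\}$, and Theorem 3.4 holds with $S$ given by (5.2) and*

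$$
I(x)=\frac{\sqrt{1-4/\lambda^2}}{2(1-4x_2^2/\lambda^2)}\,d(x)^2+O(d(x)^3).
$$

## 6. PROOFS

We first approximate $A_l$ by an operator of the form $T(a)$. We then determine its approximate null vectors and their size at each point. The upper and lower bounds on the risk follow from this description.

### 6.1. *The Symbol*

For $Q\in SO(3,\mathbb C)$ put $B_Q=(l+1)^\beta U(Q)A_lU(Q)^{-1}$. When $Q$ is real, $(l+1)^{-\beta}B_Q$ is the Fourier transform of $g\mapsto f_\varepsilon(Q^{-1}gQ)$. This function has the form (3.1) with $F(r,Q^{-1}u)$ and $G(Q^{-1}v)$ in place of $F$ and $G$.

By analyticity and compactness, these functions and this identity extend holomorphically to $Q$ in a closed neighborhood $\mathcal Q_0$ of the identity. Let $a_Q$ be the corresponding symbol (3.2). It is smooth in $(Q,\xi)$, holomorphic in $Q$, and equal to $a(Q^{-1}\xi)$ for real $Q$. Hence $a$ is analytic, and $a_Q=a\circ Q^{-1}$ if $\mathcal Q_0$ is small.

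**LEMMA 6.1.** *Uniformly in $Q\in\mathcal Q_0$, we have $\|B_Q-T(a_Q)\|\leqslant Cl^{-3/4}$.*

*Proof.* Put $h=1/(l+1)$ and $V(t)=T(e^{-itv\cdot\xi})$. By (2.5), $V'(t)=-ih(v\cdot J)V(t)+O(h|v|^2)$ for $0\leqslant t\leqslant1$. Duhamel's formula gives

$$
\|e^{-ihv\cdot J}-T(e^{-iv\cdot\xi})\|\leqslant Ch|v|^2. \tag{6.1}
$$

Let $\rho=l^{1/(4\beta+8)}$, and split the conjugated density by means of the cut-off $\chi(r/(h\rho))$. For $2j>\beta$, the $j$th power of the Laplacian of $SO(3)$, applied to the outer part, has $L^1$ norm at most $C(h\rho)^{\beta-2j}$. The Laplacian multiplies Fourier transforms by $-l(l+1)$. Hence the outer part contributes $O(\rho^{\beta-2j})$ to $B_Q$. Before making this split we remove the term $G$, multiplied by a fixed cut-off. That term is smooth and contributes less than any power of $l$.

In the inner part use $dg=(8\pi^2)^{-1}(1+O(|v|^2))\,dv$, and rescale $v$ by $h$. Replacing the smooth factors by their values at $r=0$ costs $O(h\rho^{\beta+1})$. Applying (6.1) costs $O(h\rho^{\beta+2})=O(l^{-3/4})$. What remains is $T$ applied to the truncated integral in (3.2). Integration by parts with the Euclidean Laplacian shows that this integral differs from $a_Q$ by $O(\rho^{\beta-2j})$, uniformly on $S^2$. Now take $j$ large. ∎

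By (2.4), $\langle T(b)\psi_\omega,\psi_\omega\rangle\to b(\omega)$ for continuous $b$. So the matrices $A_l$ determine $a$, and $\|A_l\|\asymp l^{-\beta}$ for a regular error. If $a$ has no zero, (2.5) shows that $T(1/a)$ inverts $(l+1)^\beta A_l$ up to $o(1)$. This proves the first two assertions of Proposition 3.1.

### 6.2. *Approximate Null Vectors*

From now on the error is regular and $q>0$. Let $\mathcal Q$ be a sufficiently small compact neighborhood of the identity, interior to $\mathcal Q_0$. For $Q\in\mathcal Q$, the zeros of $a_Q$ depend smoothly on $Q$, keep their signs and are uniformly nondegenerate. We write $B=B_Q$. All estimates below hold for large $l$, uniformly in $Q\in\mathcal Q$.

Take a zero $\omega$ of $a_Q$ as the north pole. With $y$ as in (2.3),

$$
a_Q(\xi)=\alpha(\xi_1+i\xi_2)+\alpha'(\xi_1-i\xi_2)+O(y).
$$

The Jacobian at $\omega$ is $|\alpha|^2-|\alpha'|^2$. Put $D=(\alpha J_++\alpha'J_-)/(l+1)$. We have $\|T(b)f\|^2\leqslant\langle T(|b|^2)f,f\rangle$, and $Ey_k^2\leqslant(k+1)^2/l^2$ in (2.4). Lemma 6.1 therefore gives

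$$
\|(B-D)f\|+\|(B-D)^*f\|\leqslant Cl^{-1}\|(N+1)f\|+Cl^{-3/4}\|f\|. \tag{6.2}
$$

We will use the following consequence twice. Suppose that, along a sequence with $l\to\infty$, unit vectors $f$ satisfy $\sqrt l\,\|Bf\|\to0$. Pass to a subsequence along which $\alpha$, $\alpha'$ and each $\langle f,\varphi_k\rangle$ converge, and call the last limits $p_k$. Applying (6.2) to $\varphi_k$ and using (2.2), we get

$$
\alpha\sqrt{k+1}\,p_{k+1}+\alpha'\sqrt k\,p_{k-1}=0,\qquad k\geqslant0. \tag{6.3}
$$

If $\alpha=0$, all $p_k$ vanish. Otherwise

$$
p_{2j+1}=0,\qquad p_{2j}=p_0(-\alpha'/\alpha)^j\,2^{-j}\binom{2j}{j}^{1/2}. \tag{6.4}
$$

Since $\sum|p_k|^2\leqslant1$, the sequence $(p_k)$ vanishes unless $\omega$ is positive and $p_0\neq0$.

**LEMMA 6.2.** *Fix $\delta>0$. For any pole $\omega$, any $f\in\mathcal E_l$ and any $x,\xi\in S^2$,*

$$
|f(x)|\leqslant Cl^{1/4}e^{-cl(x\cdot\omega)^2}\|e^{\delta N}f\|,\qquad
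|\langle f,\psi_\xi\rangle|\leqslant e^{-cl|\xi-\omega|^2}\|e^{\delta N}f\|.
$$

*Proof.* By (2.3), $\|e^{-\delta N}\psi_\xi\|=(1-y+ye^{-2\delta})^l$. This gives the second bound.

For the first, continue the addition formula to an imaginary difference of longitudes. We obtain

$$
\sum_ke^{-2\delta k}|\varphi_k(x)|^2=\frac{2l+1}{4\pi}e^{-2\delta l}P_l(\cosh\gamma),\qquad \cosh\gamma=x_3^2+(1-x_3^2)\cosh2\delta .
$$

Here $0\leqslant\gamma\leqslant2\delta-cx_3^2$. Laplace's integral

$$
P_l(\cosh\gamma)=\frac1\pi\int_0^\pi(\cosh\gamma+\sinh\gamma\cos\phi)^l\,d\phi
$$

is at most $e^{l\gamma}$, and at most $Cl^{-1/2}e^{l\gamma}$ when $\gamma\geqslant\delta$. Whether $\gamma<\delta$ or not, the sum is at most $Cl^{1/2}e^{-clx_3^2}$. Apply the Cauchy–Schwarz inequality. ∎

**LEMMA 6.3.** *There is $\delta>0$ such that, for each positive zero $\omega$ of $a_Q$, some unit vector $w\in\mathcal E_l$ satisfies*

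$$
\|Bw\|\leqslant Ce^{-cl},\qquad\|e^{\delta N}w\|\leqslant C,\qquad|\langle w,\psi_\omega\rangle|\geqslant c,
$$

*and $|w(x)|\geqslant cl^{1/4}$ for every $x\in\omega^\perp$.*

*Proof.* The operator $B'=e^{\delta N}Be^{-\delta N}$ is $B_{Q'}$ with $Q'=R(-i\delta\omega)Q$. Its symbol vanishes at $\omega$, with coefficients $\alpha e^{-\delta}$ and $\alpha'e^\delta$. Choose $\delta$ so small that $Q'\in\mathcal Q_0$ and $|\alpha|e^{-\delta}-|\alpha'|e^\delta\geqslant c$. Then (6.2) applies to $B'$.

Let $K=\lfloor\eta l\rfloor$ with $0<\eta<1$, and let $P$ be the projection onto the span of $\varphi_0,\dots,\varphi_{K-1}$. For $f$ in the span of $\varphi_0,\dots,\varphi_K$, (2.2) gives $PJ_+f=J_+f$ and

$$
\|J_+f\|\geqslant\sqrt l\,\|N^{1/2}f\|,\qquad \|J_-f\|\leqslant\|J_+f\|+\sqrt{2l}\,\|f\|,\qquad \|Nf\|\leqslant\sqrt{\eta l}\,\|N^{1/2}f\|.
$$

For a small fixed $\eta$, (6.2) therefore yields

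$$
\sqrt l\,\|PB'f\|\geqslant c\|N^{1/2}f\|-C\|f\|. \tag{6.5}
$$

By counting dimensions, there is a unit vector $w$ in the span of $\varphi_0,\dots,\varphi_K$ with $PBw=0$. Put $f=e^{\delta N}w$. Then $PB'f=0$, and (6.5) gives $\|N^{1/2}f\|\leqslant C\|f\|$. By Markov's inequality, at least half of $\|f\|^2$ comes from indices $k\leqslant k_0$, where $k_0$ is a constant. Hence $\|f\|^2\leqslant2e^{2\delta k_0}$. Moreover,

$$
\|Bw\|=\|(1-P)e^{-\delta N}B'f\|\leqslant Ce^{-\delta K}.
$$

This proves the first two bounds.

Suppose that one of the other two fails along a sequence of $(l,Q,x)$. Take $x$ as the first coordinate axis and pass to the limit (6.4). The bound on $e^{\delta N}w$ gives $\sum|p_k|^2=1$. So $p_0\neq0$, and the third bound cannot fail.

Rotation about $x$ fixes $x$, so $((J_++J_-)\varphi_k)(x)=0$. The ratios $\varphi_k(x)/\varphi_0(x)$ thus converge to the solution of (6.3) with $\alpha=\alpha'=p_0=1$. By Lemma 6.2 with $\delta/2$, the indices $k>k_1$ contribute at most $Cl^{1/4}e^{-\delta k_1/2}$ to $w(x)$. Consequently

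$$
\frac{w(x)}{\varphi_0(x)}\to p_0\sum_{j\geqslant0}\binom{2j}j\Big(\frac{\alpha'}{4\alpha}\Big)^j=p_0(1-\alpha'/\alpha)^{-1/2}\neq0 .
$$

So the fourth bound cannot fail either. ∎

Choose such vectors $w_1,\dots,w_q$ for the positive zeros of $a_Q$, and let $\psi_1,\dots,\psi_q$ be the corresponding vectors $\psi_\omega$. The next lemma shows that the $w_j$ account for all approximate null vectors.

**LEMMA 6.4.** *At most $q$ singular values of $B$ are less than $cl^{-1/2}$. Every $f\in\mathcal E_l$ can be written as $f=\sum_jc_jw_j+f'$, where*

$$
|c_j|\leqslant C|\langle f,\psi_j\rangle|+Ce^{-cl}\|f\|,\qquad\|f'\|\leqslant C\sqrt l\,\|Bf\|+Ce^{-cl}\|f\|.
$$

*Proof.* We claim that

$$
\|f\|\leqslant C\sqrt l\,\|Bf\|\qquad\text{whenever }f\perp\psi_1,\dots,\psi_q. \tag{6.6}
$$

If not, there is a sequence of such unit vectors with $\sqrt l\,\|Bf\|\to0$. By Lemma 6.1 and (2.5), $\langle T(|a_Q|^2)f,f\rangle\leqslant C/l$.

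Now $|a_Q|$ is at least a constant times the distance to its zero set. By Markov's inequality, the probability measure $(2l+1)|Wf|^2d\xi/4\pi$ gives mass at least $c$ to a cap $\{y\leqslant C/l\}$ about some zero. In the basis at that zero, this mass is

$$
\sum_k|\langle f,\varphi_k\rangle|^2\Pr(y_k\leqslant C/l).
$$

For $k\geqslant1$ we have $E(1/y_k)=(2l+1)/k$, so the probability is at most $C/k$. A fixed positive share of $\|f\|^2$ must then lie in boundedly many coordinates. Hence the limit $(p_k)$ is nonzero. By (6.4), the zero is positive and $p_0\neq0$, which contradicts the orthogonality. This proves (6.6), and the min-max principle gives the first assertion.

By Lemmas 6.2 and 6.3, the matrix $(\langle w_j,\psi_i\rangle)$ has diagonal entries of modulus at least $c$, and its other entries are $O(e^{-cl})$. We can therefore choose the $c_j$ so that $f'\perp\psi_1,\dots,\psi_q$, and they obey the stated bound. Apply (6.6) to $f'$. ∎

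The same matrix shows that the $w_j$ are uniformly linearly independent. So $q$ singular values are exponentially small, which completes the proof of Proposition 3.1.

We now verify (3.6). Let $\omega=\omega_j$, let $x\perp\omega$, and put $x'=x\times\omega$. Differentiating $a(R(-itx)\omega_j(t,x))=0$ at $t=0$ gives $da(\dot\omega)=i\,da(x')$. Write $\dot\omega=\mu x+\mu'x'$, multiply by $\overline{da(x')}$ and take imaginary parts. Since $(x',x)$ is a positively oriented tangent frame,

$$
\mu=|da(x')|^2/{\rm Jac}\,a(\omega)>0 .
$$

For $x$ near $\omega^\perp$, the implicit function theorem gives the root $t_j(x)=-(x\cdot\omega)/\mu+O((x\cdot\omega)^2)$. Integration gives (3.6).

From here on $Q$ is the identity unless stated otherwise. We write $w_{l,j}$ when the degree matters.

**LEMMA 6.5.** *If $d_1$ is small enough, then uniformly for $|x\cdot\omega_j|\leqslant d_1$,*

$$
|w_j(x)|=l^{1/4}\exp\big\{-lI_j(x)+O(1+\sqrt l\,|x\cdot\omega_j|)\big\}.
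$$

*In particular, $|w_j(x)|\geqslant cl^{1/4}e^{-Cl(x\cdot\omega_j)^2}$.*

*Proof.* Put $Q_t=R(itx)$ and $z_t=U(Q_t)w_j=e^{t\,x\cdot J}w_j$. Since $Q_t$ fixes $x$,

$$
z_t(x)=w_j(x). \tag{6.7}
$$

Let $\hat z_t=z_t/\|z_t\|$. As $\|e^{\pm t\,x\cdot J}\|=e^{|t|l}$, we have $\|B_{Q_t}\hat z_t\|\leqslant Ce^{(2|t|-c)l}$.

The multiples of the vectors $\psi_\xi$ are the $l$th powers of the linear forms given by vectors $\zeta\in\mathbb C^3$ with $\zeta\cdot\zeta=0$. The operator $U(Q_t)$ replaces $\zeta$ by $Q_t\zeta$. So it maps $\psi_\xi$ to a multiple, of modulus at most $e^{|t|l}$, of some $\psi_{\xi'}$ with $|\xi'-\xi|\leqslant C|t|$. This operator is Hermitian. Lemma 6.2 therefore gives, for small $t$,

$$
|\langle\hat z_t,\psi_{\omega_i(t,x)}\rangle|\leqslant Ce^{(2|t|-c)l},\qquad i\neq j.
$$

Restrict $t$ to a small fixed interval and apply Lemma 6.4 to $B_{Q_t}$. Up to a phase and an error $O(e^{-cl})$ in norm, $\hat z_t$ equals the vector $w_j^t$ that Lemma 6.3 attaches to the zero $\omega_j(t,x)$. In the basis at that zero, $\|Nw_j^t\|\leqslant C$ and $\|J_\pm w_j^t\|\leqslant C\sqrt l$. Thus

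$$
\frac d{dt}\log\|z_t\|=\langle(x\cdot J)\hat z_t,\hat z_t\rangle=l\,x\cdot\omega_j(t,x)+O(\sqrt l).
$$

Integrating up to $t=t_j(x)$ gives $\log\|z_t\|=-lI_j(x)+O(\sqrt l\,|x\cdot\omega_j|)$. For this value of $t$, the point $x$ lies on $\omega_j(t,x)^\perp$. Lemmas 6.2 and 6.3, with (2.1), give $|\hat z_t(x)|\asymp l^{1/4}$. Now use (6.7). ∎

### 6.3. *Upper Bounds*

*Theorems 3.2 and 3.3.* Assume that all $A_l$ are invertible. Take $\tau=n^{-1/4}$ and let $L=L_n$ be as in (3.5). Then $L\to\infty$, and $L\leqslant C\log n$ by Proposition 3.1. Under (3.3), $L\asymp\log n$.

The empirical coefficient vector of degree $l$ in (3.4) has mean $A_lf_l$ and mean squared error at most $(2l+1)/(4\pi n)$. By (2.1),

$$
E\|f_\tau^n-Ef_\tau^n\|_\infty\leqslant Cm^2\tau^{-1}n^{-1/2}\leqslant Cn^{-1/8}.
$$

Let $\Pi_l$ be the projection onto the right singular vectors of $A_l$ with singular values below $\tau$. Then

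$$
f_X-Ef_\tau^n=\sum_{l>m}f_l+\sum_{L<l\leqslant m}\Pi_lf_l .
$$

The first sum is uniformly $O(m^{1-s})$. In the second, $\|B\Pi_lf_l\|\leqslant(l+1)^\beta\tau\|f_l\|$. Apply Lemma 6.4 to each term. Since $\sum l^{1/2}\|f_l\|\leqslant C$, the remainders $f'$ add up to at most $C(m^{\beta+1/2}\tau+e^{-cL})$ in the supremum norm. Every negative power of $n$ is $O(e^{-cL})$ for some $c$. It follows that

$$
E\Big\|f_X-f^n_\tau-\sum_{j=1}^qb_j\Big\|_\infty\leqslant Ce^{-cL},\qquad b_j=\sum_{L<l\leqslant m}c_{l,j}w_{l,j},\qquad\sum_ll^{2s}|c_{l,j}|^2\leqslant C. \tag{6.8}
$$

By Lemma 6.2 and the Cauchy–Schwarz inequality,

$$
|b_j(x)|\leqslant Ce^{-cLd(x)^2}\Big(\sum_{l>L}l^{1/2-2s}\Big)^{1/2}\leqslant CL^{3/4-s}e^{-cLd(x)^2}.
$$

As $d(x)\leqslant1$, the remainder in (6.8) is absorbed after decreasing $c$. This proves the upper bound of Theorem 3.2 and the case $p=\infty$ of Theorem 3.3. By orthogonality, $\|b_j\|\leqslant CL^{-s}$, which is the case $p=2$.

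For $p=1$, take $\omega_j$ as the pole. Lemma 6.2 gives $\|x_3w_{l,j}\|^2\leqslant C/l$. Since $x_3\mathcal E_l\subset\mathcal E_{l-1}\oplus\mathcal E_{l+1}$, we obtain $\|x_3b_j\|^2\leqslant CL^{-2s-1}$. Hence

$$
\|b_j\|_1^2\leqslant\int_{S^2}\frac{dx}{1+Lx_3^2}\int_{S^2}(1+Lx_3^2)|b_j|^2dx\leqslant CL^{-2s-1/2}.
$$

The remaining values of $p$ follow from Hölder's inequality.

*Theorem 3.4.* The case $d(x)=0$ is contained in Theorem 3.2, so let $0<d(x)\leqslant d_0$. By (3.6), $0<I(x)\leqslant Cd_0^2$. We choose $d_0$ so that $I(x)$ is less than $S/2$, $S(s-1)/(8\beta+16)$, $cd_1^2$ and $c$, where $c$ is the least of the exponential rates in Lemmas 6.2–6.4.

Let $V_l$ be the span of the right singular vectors for the $q$ smallest singular values of $A_l$. Lemmas 6.2, 6.4 and 6.5 show that $|v(x)|\leqslant e^{-lI(x)+o(l)}$ for all unit $v\in V_l$. Conversely, by Lemmas 6.3 and 6.4, each $w_j$ lies within $C\sqrt l\,e^{-cl}$ of $V_l$. Therefore

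$$
\max_{v\in V_l,\ \|v\|=1}|v(x)|=e^{-lI(x)+o(l)}. \tag{6.9}
$$

Use (3.4) with $\tau=n^{-1/2}$, and put $\ell=(\log n)/(2S)$. For large $n$, only singular vectors in the spaces $V_l$ are discarded. They can be discarded only if $l\geqslant(1-o(1))\ell$, and retained only if $l\leqslant(1+o(1))\ell$. By (6.9), the bias at $x$ is at most

$$
Cm^{1-s}+\sum_{l\geqslant(1-o(1))\ell}e^{-lI(x)+o(l)}\leqslant n^{-I(x)/(2S)+o(1)}.
$$

Since $\|f_Z\|_\infty\leqslant\|f_X\|_\infty\leqslant C$, the variance is at most $Cn^{-1}\sum|v(x)|^2/\sigma^2$. The sum runs over the retained singular values $\sigma$ and their right singular vectors $v$. By Proposition 3.1, the addition formula and (6.9), this is at most

$$
\frac Cn\Big(m^{2\beta+3}+\sum_{l\leqslant(1+o(1))\ell}e^{2l(S-I(x))+o(l)}\Big)\leqslant n^{-I(x)/S+o(1)}.
$$

This proves the upper bound of Theorem 3.4.

### 6.4. *Lower Bounds*

Let $g$ be a real function with integral zero and sufficiently small Sobolev norm. Since $s>1$, both $1/4\pi$ and $1/4\pi+g$ belong to $\mathcal F$. The $\chi^2$ divergence between the two laws of $Z$ is $4\pi\sum_l\|A_lg_l\|^2$. If this is at most $1/n$, the divergence between the two laws of the sample is at most $e-1$. The two-point bound (Tsybakov, 2009, Theorem 2.2) then gives

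$$
\mathcal R_n(x)\geqslant c|g(x)|,\qquad\mathcal R_{n,p}\geqslant c\|g\|_p. \tag{6.10}
$$

Below, $\gamma>0$ is a small constant, and $L=\lceil C_0\log n\rceil$ with $C_0$ large.

*Theorem 3.2.* Suppose $d(x)=|x\cdot\omega_j|\leqslant d_1$. Choose phases so that $w_{l,j}(x)>0$, and put

$$
g=\gamma L^{-s-1/2}\sum_{L\leqslant l<2L}{\rm Re}\,w_{l,j}. \tag{6.11}
$$

Its Sobolev norm is $O(\gamma)$. By Lemma 6.3, its divergence is at most $Ce^{-cL}\leqslant1/n$. Lemma 6.5 gives $g(x)\geqslant cL^{3/4-s}e^{-CLd(x)^2}$, as required.

If $d(x)>d_1$, take $g(\xi)=\gamma n^{-1/2}x\cdot\xi$. This gives $\mathcal R_n(x)\geqslant cn^{-1/2}$, which suffices once $Cd_1^2\geqslant1/2$.

*Theorem 3.3.* For $p\leqslant2$, choose the phase of $w=w_{L,1}$ so that $\|{\rm Re}\,w\|^2\geqslant1/2$. By Lemma 6.2,

$$
\tfrac12\leqslant\|{\rm Re}\,w\|_p^p\,(CL^{1/4})^{2-p}.
$$

Hence $g=\gamma L^{-s}{\rm Re}\,w$ has $\|g\|_p\geqslant cL^{-s+1/4-1/(2p)}$, and (6.10) applies.

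For $p\geqslant2$, use (6.11) with $x\in\omega_j^\perp$, and put $x'=x\times\omega_j$. By (2.2) and Lemma 6.3,

$$
\|e^{\delta N/2}(\omega_j\cdot J)w_{l,j}\|\leqslant Cl,\qquad\|e^{\delta N/2}(x'\cdot J)w_{l,j}\|\leqslant C\sqrt l .
$$

By Lemma 6.2, the derivatives of $g$ under rotation about $\omega_j$ and about $x'$ are bounded by $CL^{7/4-s}$ and $CL^{5/4-s}$, respectively. Since $g(x)\geqslant cL^{3/4-s}$, a bound of the same order holds at all points $R(\phi\omega_j)R(\theta x')x$ with $|\phi|\leqslant c/L$ and $|\theta|\leqslant c/\sqrt L$. These points cover an area of order $L^{-3/2}$. Thus $\|g\|_p\geqslant cL^{3/4-s-3/(2p)}$, and (6.10) applies again.

*Theorem 3.4.* Fix $\eta>0$ and let $l=\lceil(1+\eta)(\log n)/(2S)\rceil$. Take $v$ attaining the maximum in (6.9), with $v(x)>0$, and put $g=\gamma l^{-s}{\rm Re}\,v$. Its divergence is at most $e^{-2Sl+o(l)}\leqslant1/n$ for large $n$. By (6.10),

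$$
\mathcal R_n(x)\geqslant n^{-(1+\eta)I(x)/(2S)+o(1)}.
$$

Letting $\eta\to0$ gives the lower bound. Together with Section 6.3, this proves Theorems 3.2, 3.3 and 3.4. ∎
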